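\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\vari}{\mathrm{variance}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{The Exact Sample Size Threshold for the Test Error\\ of Finite-Rank Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

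\begin{document}
\maketitle

\begin{abstract}
Cheng, Lucchi, Dokmani\'c, Kratsios and Belius bounded the test error of rank-$M$ kernel ridge regression (KRR) from above and below, with probability $1-2/N$, for eigenfunctions of sub-Gaussian norm at most $G$ and a sample size $N$ exponential in $M$. We show that the exact requirement is $N=(1+o(1))G^2M\log^2M$. Above this threshold we prove multiplicative bounds on the bias and variance for all ridge parameters at once. Below it, both can be arbitrarily large. We determine the threshold at every confidence level, and at constant confidence we locate it at $\frac14G^2M(\log M+\log\log M+O(1))^2$.
\end{abstract}

\section{Introduction}

When the sample is large, the bias and variance of KRR are close to simple population values, computed from the spectrum of the kernel and the coefficients of the target. For a kernel of rank $M$, Cheng et al.~\cite{source} gave non-asymptotic upper and lower bounds of this kind. They assume that each eigenfunction is sub-Gaussian and allow any dependence between eigenfunctions. Their concentration lemma, however, needs $N>\exp(576G^4(M+1))$ samples. They note that a polynomial sample size is possible at the price of a slower rate.

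Other analyses use fewer samples, under hypotheses of two kinds. Some bound the leverage of every input point \cite{hkz,cdl,bs}. Others impose concentration on all linear or quadratic forms of the features \cite{cm,ms}. Neither hypothesis follows from that of \cite{source} with constants independent of $M$. We determine how many samples the hypothesis of \cite{source} itself requires.

\paragraph{Contribution}
Our results are as follows.
\begin{enumerate}
\item[(i)] \textbf{Exact threshold:} We give an explicit $N_*(M,\delta)$ such that $(1+\eps)N_*$ samples suffice at confidence $1-\delta$, while $(1-\eps)N_*$ samples allow no bound at all.
\item[(ii)] \textbf{Sharper bounds:} Our upper and lower bounds have the same leading term for every ridge. For a fixed ridge, the effective dimension replaces the rank, so $M>N$ is allowed.
\item[(iii)] \textbf{Critical window:} At constant confidence we find the second term of the threshold and the width of the transition.
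\item[(iv)] \textbf{Arbitrary kernels:} We give a criterion that makes no tail assumption on the kernel or target. It yields exact thresholds for all sub-Weibull tails.
\end{enumerate}
Table~\ref{tab} summarizes the comparison with earlier work.

\begin{table}[ht]
\centering\small
\caption{Guarantees for ridgeless rank-$M$ regression at confidence $1-2/N$. Here $L=\sum_k\psi_k^2$, and constants in $O(\cdot)$ may depend on $G$.}\label{tab}
\begin{tabular}{llll}
\toprule
Assumptions / results & \cite{hkz} & \cite{source} & This paper\\
\midrule
Eigenfunctions & $L$ bounded & each sub-Gaussian & each sub-Gaussian\\
Sample size & $O(\|L\|_\infty\log N)$ & $e^{O(M)}$ & $(1+o(1))G^2M\log^2M$\\
Test error lower bound & no & yes & yes\\
Relative error, variance & $O\big(\sqrt{\|L\|_\infty\frac{\log N}N}\big)$ & $O\big(\sqrt{\frac{\log N}N}\big)$ & $O\big(\sqrt{\frac{\log N}N}+\frac MN\big)$\\
Exact threshold & no & no & yes\\
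\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization of Paper}
Section~\ref{s:app} describes two uses of the results and Section~\ref{s:pre} sets up the problem. The theorems are stated in Section~\ref{s:main} and discussed in Section~\ref{s:disc}. Appendix~\ref{a:gl} collects the notation for the proofs, Appendix~\ref{a:cl} states the inequalities we cite, and Appendix~\ref{a:pr} contains the proofs.

\section{Applications}\label{s:app}

\paragraph{Application: Frozen and Random Features}
Training a linear layer on $M$ fixed features is KRR of rank at most $M$. The eigenfunctions are the normalized principal components of the features. They are uncorrelated, but as functions of one input they can be strongly dependent. Our threshold is the number of labels that can be certified as sufficient from the tails of the individual components.

\paragraph{Application: Tuning the Ridge}
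One form of our main theorem holds for all ridges on a single event. It therefore covers a ridge chosen from the training inputs.

\section{Preliminary}\label{s:pre}

The setting is that of \cite{source}. Logarithms are natural.

\subsection{The Training and Testing Data}
The inputs $x_1,\dots,x_N$ are i.i.d.\ with law $\rho$. The labels are $y_i=\tilde f(x_i)+\epsilon_i$, where $\tilde f\in L^2_\rho$. The $\epsilon_i$ are i.i.d., centered, independent of the inputs, and have variance $\sigma^2>0$.

\subsection{The Finite-Rank Kernel Ridge Regressor}
Let $K(x,x')=\sum_{k=1}^M\lambda_k\psi_k(x)\psi_k(x')$, with $\lambda_1\ge\dots\ge\lambda_M>0$ and $\psi_1,\dots,\psi_M$ orthonormal in $L^2_\rho$.

\begin{definition}[KRR]
For $\lambda\ge0$, the regressor $\hat f=\sum_k\hat\theta_k\psi_k$ minimizes
\[
\frac1N\sum_{i=1}^N\Big(\sum_k\theta_k\psi_k(x_i)-y_i\Big)^2+\lambda\sum_k\frac{\theta_k^2}{\lambda_k}.
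\]
If $\lambda=0$ and the minimizer is not unique, we take the limit $\lambda\downarrow0$.
\end{definition}

Put $p_k=\lambda_k/(\lambda_k+\lambda)$. The effective dimensions and the \emph{leverage function} are
\[
\cN=\sum_kp_k,\qquad \cN_2=\sum_kp_k^2,\qquad L(x)=\sum_kp_k\psi_k(x)^2 .
\]
Thus $\cN_2\le\cN=\E L\le M$. Expressions such as $Le^{-N/L}$ are read as $0$ where $L=0$.

\subsection{The Target Function}
Write $\tilde f=\sum_k\tilde\gamma_k\psi_k+\tilde\gamma_{>M}\psi_{>M}$, where $\psi_{>M}$ has unit norm and is orthogonal to every $\psi_k$. If $\tilde\gamma_{>M}=0$, we set $\psi_{>M}=0$. Let $b_k=(1-p_k)\tilde\gamma_k$ and
\[
g=\sum_kb_k\psi_k+\tilde\gamma_{>M}\psi_{>M},\qquad h=\sum_kp_kb_k\psi_k .
\]
The function $g$ is the residual of KRR trained on infinitely many samples.

\subsection{Test Error}
\begin{definition}[Test Error and Population Values]
The test error is $\E_\epsilon\|\hat f-\tilde f\|_{L^2_\rho}^2=\bias+\vari$, where the bias is the error obtained from noiseless labels. The population values of the two terms are
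\[
\cB=\tilde\gamma_{>M}^2+\beta,\quad\text{where }\beta=\sum_k\frac{\lambda^2\tilde\gamma_k^2}{(\lambda_k+\lambda)^2},
\qquad\text{and}\qquad \cV=\frac{\sigma^2\cN_2}{N}.
\]
A sample is \emph{$\eps$-accurate} if $|\bias-\cB|\le\eps\cB$ and $|\vari-\cV|\le\eps\cV$.
\end{definition}

\section{Main Result}\label{s:main}

An exact constant requires a fixed normalization of the sub-Gaussian norm. We use the usual Orlicz norm $\|f\|_\sg=\inf\{c>0:\E e^{f^2/c^2}\le2\}$.

\begin{assumption}[Sub-Gaussian Eigenfunctions \cite{source}]\label{ass}
$\|\psi_k\|_\sg\le G$ for $k\in\{1,\dots,M\}\cup\{>M\}$.
\end{assumption}

Jensen's inequality gives $G^2\ge1/\log2>1$, with equality only if all eigenfunctions take values $\pm1$. The threshold is
\begin{equation}\label{e:thr}
N_*(d,\delta)=G^2d\max_{0\le u\le\log d}u\Big(\log\frac d\delta-u\Big)
=\begin{cases}\frac14G^2d\log^2(d/\delta),&\delta\ge1/d,\\[2pt] G^2d\,\log d\,\log(1/\delta),&\delta\le1/d.\end{cases}
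\end{equation}
The remainder in the bias depends on the target through
\[
\kappa=\max\{G^2,\ \|g\|_\sg^2/\cB,\ \|h\|_\sg^2/\beta\},\qquad 0/0:=0 .
\]
The triangle and Cauchy--Schwarz inequalities give $\kappa\le G^2(M+1)$ under Assumption~\ref{ass}. For $\lambda=0$ we have $\kappa=G^2$.

\begin{theorem}[Bias and Variance above the Threshold]\label{t:up}
Suppose Assumption~\ref{ass} holds and let $\eps\in(0,1]$. There are constants $d_0,C$, depending only on $G$ and $\eps$, with the following property. For $\lambda\ge0$ and $\delta\in(0,1)$ put
\[
d=\max\{\cN,d_0\},\qquad t=\log\frac e\delta,\qquad\omega=\frac{\kappa\,t\log(\kappa d)}N .
\]
If $N\ge(1+\eps)N_*(d,\delta)$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] \textbf{Upper and Lower Bounds on Bias:}
\[
|\bias-\cB|\le C\sqrt{\beta\cB\omega}+C\cB\Big(\frac{d\log(e\kappa)}N+\omega+\omega^2\Big).
\]
\item[(ii)] \textbf{Upper and Lower Bounds on Variance:}
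\[
|\vari-\cV|\le C\cV\Big(\sqrt{\frac tN}+\frac dN\Big).
\]
\end{enumerate}
If instead $d=\max\{M,d_0\}$, $t=\log(eM/\delta)$, and $\kappa$ is replaced by its supremum over $\lambda$, then (i) and (ii) hold simultaneously for all $\lambda\ge0$.
\end{theorem}

\begin{theorem}[No Bound below the Threshold]\label{t:low}
Let $G^2>1/\log2$ and $\eps\in(0,1)$, and let $M\ge M_0(G,\eps)$. Suppose $0<\delta\le1/2$ and $M\le N\le(1-\eps)N_*(M,\delta)$. For every $\lambda\ge0$ and every $\Gamma>0$, there are a distribution $\rho$, a rank-$M$ kernel and a unit-norm target satisfying Assumption~\ref{ass} such that
\[
\PP\big(\bias>\Gamma\ \text{ and }\ \vari>\Gamma\sigma^2\big)>\delta .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Assumption~\ref{ass} allows the leverage to equal $G^2Mu$ on a set of probability about $e^{-u}$. Such a set can carry about $Me^{-u}$ orthogonal directions, each visible with probability $1/(G^2Mu)$. Seeing all of them takes $G^2Mu\log(Me^{-u}/\delta)$ samples, and \eqref{e:thr} is the maximum over $u$. Lemma~\ref{l:stab} shows that this coupon collector calculation controls the smallest eigenvalue of the empirical covariance for every kernel. Once that eigenvalue is bounded below, the bias and variance depend only on fluctuations in fixed directions (Proposition~\ref{p:det}). Full proofs are in Appendices~\ref{a:ref} and~\ref{a:low}.
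\end{proof}

At the confidence level of \cite{source}, the two theorems give the following.

\begin{corollary}\label{c:src}
Let $G^2>1/\log2$, $\eps\in(0,1)$ and $M\ge M_0(G,\eps)$. Suppose Assumption~\ref{ass} holds and $N\ge(1+\eps)G^2M\log^2M$. Put $\bar\kappa=\sup_\lambda\kappa$. With probability at least $1-2/N$, for all $\lambda\ge0$,
\[
|\vari-\cV|\le C\cV\Big(\sqrt{\tfrac{\log N}N}+\tfrac MN\Big),\qquad
|\bias-\cB|\le C\cB\Big(\sqrt{\tfrac{\bar\kappa\log M\log N}N}+\tfrac{M\log(e\bar\kappa)}N\Big),
\]
and for $\lambda=0$,
\[
0\le\bias-\tilde\gamma_{>M}^2\le C\tilde\gamma_{>M}^2\,\frac{M+\log M\log N}N .
\]
Here $C=C(G,\eps)$. If $M\le N\le(1-\eps)G^2M\log^2M$, the conclusion of Theorem~\ref{t:low} holds with $\delta=2/N$.
\end{corollary}

At constant confidence the transition can be located more precisely.

\begin{theorem}[Critical Window]\label{t:win}
Fix $G^2>1/\log2$, $\eps\in(0,1]$ and $w\in\R$, and let
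\[
N=\Big\lceil\tfrac14G^2M(\log M+\log\log M+w)^2\Big\rceil .
\]
Let $\pi_M(w)$ be the supremum of the probability that the sample is not $\eps$-accurate. It is taken over all distributions and rank-$M$ kernels with $\max_{k\le M}\|\psi_k\|_\sg\le G$, all $\tilde f\in L^2_\rho$ and all $\lambda\ge0$. There are $c,C>0$, depending only on $G$, such that
\[
\frac{ce^{-w}}{1+ce^{-w}}\le\liminf_{M\to\infty}\pi_M(w)\le\limsup_{M\to\infty}\pi_M(w)\le Ce^{-w}.
\]
\end{theorem}

The upper bound comes from a criterion that does not use Assumption~\ref{ass}.

\begin{theorem}[Arbitrary Kernels]\label{t:free}
There are absolute constants $C_0,C$ such that the following holds for every finite-rank kernel, every $\tilde f\in L^2_\rho$ and every $\lambda\in[0,\lambda_1]$. Let $d\ge\max\{\cN,16\}$ and
\[
q=\E\big[Le^{-N/L}\big].
\]
If $R\ge C_0\log\log d$ and $\E[L\one_{L>N/R}]\le R^{-2}$, then for $\eps\in(0,1]$,
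\[
\PP(\text{the sample is not $\eps$-accurate})\le C\Big(q+\frac1d+\frac1{\eps\sqrt R}\Big).
\]
In particular, if $q\le(\log d)^{-2C_0}$, one may take $R=\frac12\log(1/q)$.
\end{theorem}

\begin{corollary}[Other Tails]\label{c:tail}
Fix $\tau,G>0$ with $\exp(G^{-2/\tau})<2$, and $\eps\in(0,1)$. Consider the rank-$M$ kernels with $\E\exp(|\psi_k/G|^{2/\tau})\le2$ for all $k\le M$, and put
\[
N_\tau=\frac{\tau^\tau}{(1+\tau)^{1+\tau}}\,G^2M(\log M)^{1+\tau}.
\]
As $M\to\infty$, the supremum over these kernels, all targets and all ridges of the probability that the sample is not $\eps$-accurate tends to $0$ if $N\ge(1+\eps)N_\tau$. It tends to $1$ if $M\le N\le(1-\eps)N_\tau$.
\end{corollary}

\section{Discussion}\label{s:disc}

\subsection{Elaboration on Main Result}

\paragraph{Sample size}
At constant confidence the hardest kernels have about $\sqrt M$ rarely seen directions, which accounts for the factor $\frac14$. For $\delta\le1/M$ they have only $M^{o(1)}$ such directions. The threshold is a worst case over Assumption~\ref{ass}; a particular kernel may need fewer samples, as Theorem~\ref{t:free} shows. For ridgeless histogram regression with cells $I_k$, the quantity in that theorem is $q=\sum_ke^{-N\rho(I_k)}$, the usual bound on the expected number of empty cells.

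\paragraph{Bias}
At constant confidence the bias is $(1+o(1))\cB$ for every target as soon as the threshold is passed. At confidence $1-2/N$ and $N\asymp M\log^2M$, Corollary~\ref{c:src} gives this for $\lambda=0$ or $\bar\kappa=o(M)$. Otherwise it gives only $\bias\le C\cB$.

Some such restriction is necessary. Take the unperturbed features $Y$ of Appendix~\ref{a:low}, with $M$ a power of two and $u=\log M$. Let all $\lambda_k=\lambda>0$ and $\tilde f=v_1^\top Y$. Then $\bias=(1+N_1/\E N_1)^{-2}$, where $N_1$ is binomial with mean $N/(G^2M\log M)\asymp\log M$. This count deviates from its mean by a small constant factor with probability much larger than $1/N$.

\paragraph{Variance}
Both terms in Theorem~\ref{t:up}(ii) already appear for standard Gaussian features and $\lambda=0$. The mean of the variance is then $\sigma^2M/(N-M-1)$, and for $M=1$ the variance is $\sigma^2/\chi^2_N$. The latter exceeds $\cV(1+\sqrt{\log N/N})$ with probability $N^{-1/4+o(1)}$. So the coefficient $1$ that \cite{source} places in front of $\sqrt{\log N/N}$ cannot be kept at confidence $1-2/N$, and our bound has a constant $C$ there.

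\subsection{Comparison with Prior Works}

\paragraph{The bounds of Cheng et al.}
We take from \cite{source} the use of the $L^2_\rho$ basis, the exact variance formula, and the expansion of the inverse around its population value. Their main theorem has different leading terms above and below when $\lambda>0$, although the sums $\beta$ and $\cN_2$ appear in their intermediate estimates. Their proof applies a covariance bound from \cite{ver}, which requires all linear combinations of the eigenfunctions to be uniformly sub-Gaussian. Under that stronger hypothesis, order $M+\log(1/\delta)$ samples control the covariance. Theorem~\ref{t:low} shows that Assumption~\ref{ass} has a different threshold.

\paragraph{Bounded leverage}
The closest other work is that of Hsu, Kakade and Zhang \cite{hkz}. They prove upper bounds with leading terms $\cB$ and $\cV$ when $N\ge6\|L\|_\infty(\log\cN+t)$ and $\cN\ge1$. We use their decomposition around the population regressor. Cohen, Davenport and Leviatan \cite{cdl} treat least squares under a similar condition. Bounds up to constant factors for kernels of infinite rank are given in \cite{bs,cheng24}.

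Under Assumption~\ref{ass}, one can truncate $L$ near $G^2d\log d$ and apply the matrix Chernoff inequality \cite{tropp}, as in these works. This gives the right order of $N_*$ for a lower bound on the smallest eigenvalue. At constant confidence it overestimates $N_*$ by a factor of four. Moreover, the leading constant in the variance bound of \cite{hkz} tends to one only when the covariance converges in operator norm, which for the hardest kernels requires $N/N_*\to\infty$. We obtain relative error tending to zero at $(1+\eps)N_*$, and we prove that this sample size is necessary. We are not aware of an earlier exact threshold or critical window for this class.

\paragraph{Conditions on all directions}
Oliveira \cite{oli} and Tropp \cite{tropp25} bound the smallest eigenvalue through fourth moments of all linear forms. Mourtada \cite{mou} obtains relative error $O(M/N)$ for the expected ridgeless variance under small-ball and moment conditions. As in his work, we combine a second-order expansion with a one-sided eigenvalue bound. The deterministic equivalents of \cite{cm,ms} remain accurate when $N$ is comparable to the effective dimension, but assume concentration of quadratic forms. By Theorem~\ref{t:low}, no such formula holds under Assumption~\ref{ass} alone.

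\subsection{Future Research Direction}
We do not know whether the condition $R\ge C_0\log\log d$ can be dropped from Theorem~\ref{t:free}. If so, $q\to0$ alone would imply accuracy for every kernel. The exact limit of $\pi_M(w)$ is also open.

\appendix

\section{Glossary}\label{a:gl}
\begin{center}
\begin{tabular}{lll}
\toprule
Name & Notation & Expression\\
\midrule
centered empirical mean & $\nu(F)$ & $\frac1N\sum_iF(x_i)-\E F$\\
eigenfunction vector & $\psi$ & $(\psi_1,\dots,\psi_M)^\top$\\
shrinkage matrix & $P$ & $\operatorname{diag}(p_k)$\\
fluctuation matrix & $\Delta$ & $\nu(\psi\psi^\top)$\\
empirical covariance & $\hat\Sigma$ & $I+\Delta$\\
weighted features & $z$ & $P^{1/2}\psi$, so that $\|z\|^2=L$ and $\E zz^\top=P$\\
weighted fluctuation & $D$ & $\nu(zz^\top)=P^{1/2}\Delta P^{1/2}$\\
regularized covariance & $A$ & $I+D$\\
inverse matrix & $B$ & $(P^{-1}+\Delta)^{-1}=P^{1/2}A^{-1}P^{1/2}$\\
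error vector of a function $\varphi$ & $\zeta(\varphi)$ & $\nu(z\varphi)$\\
\bottomrule
\end{tabular}
\end{center}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_t=(\E\|X\|^t)^{1/t}$.

\section{Classical Inequalities}\label{a:cl}
We use four published facts. The constant $C$ below is absolute, $t\ge1$, and $X$ takes values in a Euclidean space.
\begin{enumerate}
\item[(B1)] \cite[Lemma 3.4]{tropp}. Independent random symmetric matrices $Y_i$ that are bounded above satisfy $\E\Tr\exp(\sum_iY_i)\le\Tr\exp(\sum_i\log\E e^{Y_i})$.
\item[(B2)] Talagrand's inequality \cite{bou}. Suppose $\|X\|\le T$ and $\E(v^\top X)^2\le V$ for all unit $v$. With probability at least $1-e^{-t}$, we have $\|\nu(X)\|\le C(\E\|\nu(X)\|+\sqrt{Vt/N}+Tt/N)$.
\item[(B3)] Bernstein's inequality \cite{pin}. Suppose $\E\|X-\EX\|^j\le\frac12j!\,VS^{j-2}$ for all integers $j\ge2$. With probability at least $1-2e^{-t}$, we have $\|\nu(X)\|\le C(\sqrt{Vt/N}+St/N)$.
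\item[(B4)] The Hoeffding decomposition \cite{es}. Say that a vector $F(x_1,\dots,x_N)$ has \emph{degree} at most $J$ if it is a sum of square-integrable functions, each depending on at most $J$ inputs. Let $\E_i$ integrate out $x_i$. Then $\sum_i\|F-\E_iF\|_2^2\le J\|F\|_2^2$.
\end{enumerate}

\section{Proofs}\label{a:pr}

\subsection{Formula Derivation}

\begin{proposition}[Bias and Variance Expansions]\label{p:det}
Suppose $A$ is positive definite, and let $W=\sum_kp_k^2(1-2p_k)\psi_k^2$. Then
\begin{align}
|\sqrt{\bias}-\sqrt\cB|&\le\|A^{-1}\zeta(g)\|,\label{e:b1}\\
|\bias-\cB|&\le2|\nu(gh)|+2\|\zeta(h)\|\,\|A^{-1}\zeta(g)\|+\|A^{-1}\zeta(g)\|^2,\label{e:b2}\\
\Big|\frac{\vari}\cV-1\Big|&\le\frac{|\nu(W)|}{\cN_2}+2\sum_k\frac{p_k^2}{\cN_2}\,\zeta(\psi_k)^\top A^{-1}\zeta(\psi_k).\label{e:v}
\end{align}
\end{proposition}

\begin{proof}
The normal equations give $\hat\theta=B\,\frac1N\sum_i\psi(x_i)y_i$. The definition of $B$ gives
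\[
B=P-P\Delta B=P-B\Delta P,\qquad B\hat\Sigma=I-B(P^{-1}-I)=P+B\Delta(I-P).
\]

\emph{Bias.} Let $\xi=\nu(\psi g)$. We have $\tilde f=\psi^\top P\tilde\gamma+g$ and $\E\psi g=b=(I-P)\tilde\gamma$. With noiseless labels, therefore,
\[
\hat\theta=B\hat\Sigma P\tilde\gamma+B(b+\xi)=P\tilde\gamma+B\xi,
\qquad \bias=\tilde\gamma_{>M}^2+\|b-B\xi\|^2 .
\]
Since $B\xi=P^{1/2}A^{-1}\zeta(g)$ and $\|b\|^2=\beta$, the triangle inequality proves \eqref{e:b1}. For \eqref{e:b2}, expand the square and use
\[
b^\top B\xi=b^\top P\xi-(\Delta Pb)^\top B\xi=\nu(gh)-\zeta(h)^\top A^{-1}\zeta(g).
\]

\emph{Variance.} As in \cite{source}, $\vari=\frac{\sigma^2}N\Tr[B\hat\Sigma B]$. The identities above give
\begin{align*}
\Tr[B\hat\Sigma B]&=\Tr[P\hat\Sigma P]-2\Tr[P\Delta B\hat\Sigma P]+\Tr[P^2\Delta B\hat\Sigma B\Delta]\\
&=\cN_2+\Tr[P^2(I-2P)\Delta]-2\Tr[P^2(I-P)\Delta B\Delta]+\Tr[P^2\Delta B\hat\Sigma B\Delta].
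\end{align*}
The linear term equals $\nu(W)$. Since $\hat\Sigma\preceq B^{-1}$, each of the last two traces lies between $0$ and
\[
\Tr[P^2\Delta B\Delta]=\sum_kp_k^2\,\zeta(\psi_k)^\top A^{-1}\zeta(\psi_k).
\]
They enter with opposite signs, so \eqref{e:v} follows.
\end{proof}

\subsection{Matrix Approximation}

The next lemma uses the matrix Laplace transform method \cite{tropp}, with the function $e^x-1-x$ as in \cite{min}. We keep the leverage inside the expectation and apply Jensen's inequality, where the usual argument replaces it by its supremum.

\begin{lemma}[Coupon Collector Bound]\label{l:stab}
Let $z$ be any random vector with $Q=\E zz^\top\preceq I$. Put $L=\|z\|^2$ and $D=\nu(zz^\top)$. For $m\ge2$ and $\eta\in(0,\frac14]$,
\[
\PP\Big(\lambda_{\min}(I+D)\le\frac\eta{\log(1/\eta)}\Big)\le2e^{2\eta m}\Big(\E\big[Le^{-N/L}\big]+e^{-m}\E L\Big).
\]
\end{lemma}

\begin{proof}
Put $\theta=m\log(1/\eta)$, $s=\eta/\log(1/\eta)$ and
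\[
\chi(y)=y(1-e^{-\theta/y})=\int_0^\theta e^{-x/y}dx .
\]
The function $\chi$ increases from $0$ to $\theta$. Since $zz^\top$ has rank at most one,
\[
e^{-\theta zz^\top/N}=I-\tfrac1N\chi(N/L)zz^\top .
\]
Apply (B1) to the matrices $-\theta z(x_i)z(x_i)^\top/N$ and the constant matrix $\theta Q$. Using $\log X\preceq X-I$ and the monotonicity of $\Tr\exp$, we get
\[
\E\Tr e^{-\theta D}\le\Tr e^Z,\qquad Z=\E\big[(\theta-\chi(N/L))zz^\top\big].
\]

Let $(v_j)$ be an orthonormal eigenbasis of $Z$. Each measure $(v_j^\top z)^2d\PP$ has mass at most one. The function $e^x-1$ is convex and vanishes at $0$, so Jensen's inequality gives
\[
e^{v_j^\top Zv_j}-1\le\E\big[(v_j^\top z)^2(e^{\theta-\chi(N/L)}-1)\big].
\]
Summing over $j$ and using $\E D=0$,
\[
\E\Tr\big[e^{-\theta D}-I+\theta D\big]\le e^\theta\,\E\big[Le^{-\chi(N/L)}\big].
\]

The function $e^x-1-x$ is nonnegative, and is at least $e^x/2$ for $x\ge2$. On the event in the statement, $-\theta D$ has an eigenvalue at least $\theta(1-s)=m(\log(1/\eta)-\eta)\ge2$. By Markov's inequality, the event has probability at most $2e^{\theta s}\E[Le^{-\chi(N/L)}]$, and $\theta s=\eta m$.

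For $y\le m$ we have $\chi(y)\ge(1-\eta)y\ge y-\eta m$. For $y>m$ we have $\chi(y)\ge\chi(m)=m-\eta m$. Hence $e^{-\chi(y)}\le e^{\eta m}(e^{-y}+e^{-m})$, which finishes the proof.
\end{proof}

Under Assumption~\ref{ass}, convexity gives, for every $d\ge\cN$,
\begin{equation}\label{e:L}
\E e^{L/(G^2d)}\le\sum_k\frac{p_k}\cN\,\E e^{\psi_k^2/G^2}\le2 .
\end{equation}

\begin{proposition}[Smallest Eigenvalue at the Threshold]\label{p:stab}
Suppose Assumption~\ref{ass} holds and $\eps\in(0,1]$. There are $s=s(\eps)\in(0,1)$ and $d_0=d_0(G,\eps)\ge16$ such that, if $d\ge\max\{\cN,d_0\}$ and $N\ge(1+\eps)N_*(d,\delta)$, then $\PP(A\succeq sI)\ge1-\delta/2$.
\end{proposition}

\begin{proof}
Put $\alpha=\eps/3$, so that $(1+\alpha)^2\le1+\eps$. Let
\[
a=\log d,\quad H=\log(d/\delta),\quad n=N/(G^2d),\quad T=(1+\alpha)G^2da .
\]
For $0<u\le(1+\alpha)a$, insert $u/(1+\alpha)$ in \eqref{e:thr}. This gives $u+n/u\ge(1+\alpha)H$. Taking $u=L/(G^2d)$ and using \eqref{e:L},
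\[
\E\big[Le^{-N/L}\one_{L\le T}\big]\le2Te^{-(1+\alpha)H}\le4G^2a\,\delta e^{-\alpha H}.
\]

Apply Lemma~\ref{l:stab} to $\tilde z=z\one_{L\le T}$, with $m=(1+\alpha)H$ and $\eta=\alpha/8$. Define $s$ by $2s=\eta/\log(1/\eta)$. Then $I+\nu(\tilde z\tilde z^\top)\succeq2sI$ except with probability
\[
2e^{\alpha H/2}(4G^2a+1)\,\delta e^{-\alpha H}\le2(4G^2a+1)d^{-\alpha/2}\delta .
\]
This is at most $\delta/2$ when $d_0$ is large.

The function $ue^{-u}$ decreases for $u\ge1$, so \eqref{e:L} also gives
\[
\E[L\one_{L>T}]\le2Te^{-(1+\alpha)a}\le4G^2ad^{-\alpha}\le s
\]
for large $d_0$. Finally, $D\succeq\nu(\tilde z\tilde z^\top)-\E[L\one_{L>T}]\,I$.
\end{proof}

Inside the critical window, Lemma~\ref{l:stab} gives only an eigenvalue bound that tends to zero. The next lemma shows that $A^{-1}$ still acts boundedly on the error vectors.

\begin{lemma}[Expansion in Mean Square]\label{l:neu}
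Let $\lambda\ge0$, and let $d,q,R$ be as in Theorem~\ref{t:free}, with $C_0$ large enough. There is an event $\Omega$, on which $A\succ0$ and $\max_iL(x_i)\le N/R$, such that
\[
\PP(\Omega^c)\le2e^2(q+1/d)+1/R
\]
and, for every $\varphi$ with $\E\varphi^2\le1$,
\[
\|\one_\Omega\,\zeta(\varphi)\|_2\le\sqrt{2/R},\qquad\|\one_\Omega\,A^{-1}\zeta(\varphi)\|_2\le3\sqrt{2/R}.
\]
\end{lemma}

\begin{proof}
Put $T=N/R$, $m=2\log d$ and $s=1/(m\log m)$. Let
\[
\Omega=\{A\succeq sI\}\cap\{\max_iL(x_i)\le T\}.
\]
The probability bound follows from Lemma~\ref{l:stab} with $\eta=1/m$, and from $N\PP(L>T)\le R\,\E[L\one_{L>T}]\le1/R$.

Let $\tilde z=z\one_{L\le T}$ and $X_i=(\tilde z(x_i)\tilde z(x_i)^\top-\E\tilde z\tilde z^\top)/N$. On $\Omega$, the matrix $D$ and the vector $\zeta(\varphi)$ coincide with
\[
D'=\sum_iX_i-\E[zz^\top\one_{L>T}],\qquad\zeta'=\nu(\tilde z\varphi)-\E[z\varphi\one_{L>T}].
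\]
By Cauchy--Schwarz, $\|\zeta'\|_2^2\le T/N+R^{-2}\le2/R$. This proves the first bound.

We have $\E X_i=0$, $\|X_i\|\le1/R$ and $\E X_i^2\preceq I/(RN)$. Put $J=\lfloor R/25\rfloor$ and $\partial_iF=F-\E_iF$. Let $F,F'$ have degree at most $J$, and write $\langle F',F\rangle=\E[F'^\top F]$. Since $\langle\E_iF',X_i\E_iF\rangle=0$,
\[
\langle F',X_iF\rangle=\langle\partial_iF',X_i\E_iF\rangle+\langle X_i\E_iF',\partial_iF\rangle+\langle\partial_iF',X_i\partial_iF\rangle .
\]
Independence gives $\sum_i\|X_i\E_iF\|_2^2\le\|F\|_2^2/R$, and likewise for $F'$. Summing over $i$ and using Cauchy--Schwarz and (B4),
\[
|\langle F',D'F\rangle|\le\big(2\sqrt{J/R}+J/R+R^{-2}\big)\|F\|_2\|F'\|_2\le\tfrac12\|F\|_2\|F'\|_2 .
\]

Multiplication by $D'$ raises the degree by at most one. Taking $F'=D'F$ shows that $\|D'F\|_2\le\frac12\|F\|_2$ whenever $F$ has degree at most $J-1$. As $\zeta'$ has degree at most one, $\|D'^j\zeta'\|_2\le2^{-j}\|\zeta'\|_2$ for $j\le J-1$. The identity
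\[
A^{-1}=\sum_{j<J-1}(-D)^j+A^{-1}(-D)^{J-1}
\]
now gives $\|\one_\Omega A^{-1}\zeta(\varphi)\|_2\le(2+2^{1-J}/s)\|\zeta'\|_2$. If $C_0$ is large, $R\ge C_0\log\log d$ implies $2^{1-J}\le s$.
\end{proof}

\subsection{Concentration Results}

The first lemma is a standard truncation argument; compare \cite{ada}.

\begin{lemma}\label{l:vec}
Let $S,V\ge1$. Suppose $\E e^{\|X\|/S}\le2$ and $\E(v^\top X)^2\le V$ for all unit $v$. For $t\ge1$ and an absolute constant $C$,
\[
\|\nu(X)\|_t\le C\Big(\sqrt{\frac{\E\|X\|^2}N}+\sqrt{\frac{Vt}N}+\frac{S\log(eS)\,t}N\Big).
\]
\end{lemma}

\begin{proof}
Put $T=4S\log(eS)$, $X'=X\one_{\|X\|\le T}$ and $X''=X-X'$. Apply (B2) to $X'$, using $\E\|\nu(X')\|\le(\E\|X\|^2/N)^{1/2}$. For $j\ge2$, Cauchy--Schwarz and $(2j)!\le4^j(j!)^2$ give
\[
\E\|X''\|^j\le\big(2(2j)!\,S^{2j}\big)^{1/2}\big(2e^{-T/S}\big)^{1/2}\le2\,j!\,(2S)^{j-2}.
\]
So $\E\|X''-\E X''\|^j\le8\,j!\,(4S)^{j-2}$, and (B3) applies to $X''$. Hence, for every $t\ge1$, the stated bound holds for $\|\nu(X)\|$ with probability at least $1-3e^{-t}$. Integrating the tail gives the moment bound.
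\end{proof}

In the next lemma and in the proof of Theorem~\ref{t:up}, $\lesssim$ hides factors depending only on $G$ and $\eps$.

\begin{lemma}\label{l:conc}
Suppose Assumption~\ref{ass} holds. Let $d\ge\max\{\cN,16\}$, $\kappa\ge G^2$ and $t\ge1$, with $dt\log d\le8N$. Put $\omega=\kappa t\log(\kappa d)/N$. If $\varphi,\varphi'$ have $L^2_\rho$ norm at most $1$ and sub-Gaussian norm at most $\sqrt\kappa$, then
\[
\|\nu(\varphi\varphi')\|_t\lesssim\sqrt\omega+\omega,\qquad
\|\zeta(\varphi)\|_{2t}^2\lesssim\frac{d\log(e\kappa)}N+\omega+\omega^2 .
\]
\end{lemma}

\begin{proof}
We start with a general bound. Suppose $U\ge0$, $\E e^U\le2$, $\E f^2\le1$ and $\E e^{f^2/c}\le2$, where $c\ge1$. Splitting at $U=y$ and using H\"older's inequality,
\[
\E[Uf^2]\le y+(\E f^4)^{1/2}(\E U^4)^{1/4}\PP(U>y)^{1/4}\le y+Cce^{-y/4}.
\]
The choice $y=4\log(ec)$ gives
\begin{equation}\label{e:ent}
\E[Uf^2]\le C\log(ec).
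\end{equation}

For $X=\varphi\varphi'$, apply Lemma~\ref{l:vec} with $S=\kappa$ and, by \eqref{e:ent}, $V=C\kappa\log(e\kappa)$. This proves the first claim.

For $X=z\varphi$, take $S=G\sqrt{d\kappa}$. This is admissible by \eqref{e:L} and convexity, because $\|X\|/S\le\frac12(L/(G^2d)+\varphi^2/\kappa)$. Apply \eqref{e:ent} first with $(U,f)=(L/(G^2d),\varphi)$ and then with $(U,f)=(\varphi^2/\kappa,v^\top z)$, noting that $(v^\top z)^2\le L$. We get
\[
\E\|X\|^2\lesssim d\log(e\kappa),\qquad\E(v^\top X)^2\lesssim\kappa\log d .
\]
Lemma~\ref{l:vec} now gives
\[
\|\zeta(\varphi)\|_{2t}^2\lesssim\frac{d\log(e\kappa)}N+\omega+\omega\,\frac{dt\log(\kappa d)}N .
\]
The last fraction is at most $16$ if $\kappa\le d$, and at most $\omega$ otherwise.
\end{proof}

\subsection{Refined Test Error Analysis}\label{a:ref}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Taking $u=\frac12\log d$ in \eqref{e:thr} shows that $N\ge\frac14d\log d\,\log(d/\delta)$. In both versions of the theorem $t\le2\log(d/\delta)$, so $dt\log d\le8N$. By Proposition~\ref{p:stab}, $A\succeq sI$ with probability at least $1-\delta/2$. We will use Markov's inequality in the form
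\begin{equation}\label{e:mark}
\PP(|Y|>e^3\|Y\|_t)\le e^{-3t}\le\delta/20 .
\end{equation}

\emph{Bias.} Put $\varphi=g/\sqrt\cB$ and $\varphi'=h/\sqrt\beta$, with $0/0=0$. These functions satisfy the hypotheses of Lemma~\ref{l:conc}. Apply \eqref{e:mark} to $\nu(\varphi\varphi')$, $\|\zeta(\varphi)\|^2$ and $\|\zeta(\varphi')\|^2$. Substituting in \eqref{e:b2} and using $\beta\le\cB$ gives (i).

\emph{Variance.} Lemma~\ref{l:vec} gives $\|\nu(\psi_k^2)\|_t\lesssim\sqrt{t/N}$. Lemma~\ref{l:conc} with $\kappa=G^2$ gives
\[
\|\zeta(\psi_k)\|_{2t}^2\lesssim\frac{d+t\log d}N\lesssim\frac dN+\sqrt{\frac tN},
\]
where we used $t\log^2d\le8N$. On $\{A\succeq sI\}$, the right side of \eqref{e:v} is at most
\begin{equation}\label{e:avg}
\sum_k\frac{p_k^2}{\cN_2}\Big(|\nu(\psi_k^2)|+\frac2s\|\zeta(\psi_k)\|^2\Big).
\end{equation}
The weights sum to one, so Minkowski's inequality and \eqref{e:mark} give (ii). The total failure probability is less than $\delta$.

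\emph{All ridges at once.} Apply Proposition~\ref{p:stab} and Lemma~\ref{l:conc} at $\lambda=0$, and write $\zeta_0(f)=\nu(\psi f)$. If $I+\Delta\succeq sI$, then $A\succeq I-(1-s)P\succeq sI$ for every $\lambda$. Also $\|\zeta(f)\|\le\|\zeta_0(f)\|$ for every $\lambda$.

Consider a coefficient of $\varphi$ or $\varphi'$ in the system $\psi_1,\dots,\psi_M,\psi_{>M}$ as a function of $\lambda>0$. It has constant sign, and its square is a rational function of degree $O(M)$ with values in $[0,1]$. It therefore has $O(M)$ intervals of monotonicity and total variation $O(M)$. So the two coefficient curves have $\ell^1$ length $O(M^2)$, and each has a $1$-net in $\ell^1$ made of $O(M^2)$ of its own points.

Let $\mathcal F$ consist of these nets and of $\psi_1,\dots,\psi_M,\psi_{>M}$. Every member of $\mathcal F$ satisfies the hypotheses of Lemma~\ref{l:conc}. For every $\lambda\ge0$, both $\varphi$ and $\varphi'$ lie in $2\operatorname{conv}(\pm\mathcal F)$. Hence
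\[
|\nu(\varphi\varphi')|\le4\max_{f,f'\in\mathcal F}|\nu(ff')|,\qquad
\|\zeta(\varphi)\|,\ \|\zeta(\varphi')\|\le2\max_{f\in\mathcal F}\|\zeta_0(f)\| .
\]
Similarly, \eqref{e:avg} is at most $\max_k(|\nu(\psi_k^2)|+\frac2s\|\zeta_0(\psi_k)\|^2)$. A maximum over $O(M^4)$ variables increases the $L^t$ norm by a factor $O(M^4)^{1/t}=O(1)$, because $t\ge\log(eM)$. The preceding argument now applies to these maxima, which do not depend on $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:src}]
For $N\ge M$ we have $N_*(M,1/N)=G^2M\log M\log N$. The ratio $N/\log N$ is increasing, and $\log N\sim\log M$ at $N=(1+\eps)G^2M\log^2M$. So $N\ge(1+\eps/2)N_*(M,1/N)$ for large $M$. Apply Theorem~\ref{t:up} with $\delta=1/N$ twice, once for all ridges and once for $\lambda=0$. Since $\bar\kappa\le G^2(M+1)$, the quantity $\omega$ is bounded, and the stated bounds follow.

For the converse, note that $N_*(M,2/N)\ge N_*(M,2/M)\sim G^2M\log^2M$, and apply Theorem~\ref{t:low} with $\eps/2$.
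\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}]
Let $\Omega$ be the event of Lemma~\ref{l:neu}. That lemma and \eqref{e:b1} give $\E[\one_\Omega|\bias-\cB|]\le C\cB/\sqrt R$. By Cauchy--Schwarz, the second term of \eqref{e:v}, multiplied by $\one_\Omega$, has expectation at most $12/R$.

For the first term, note that $|W|\le L$ and $\E|W|\le\cN_2$. On $\Omega$ we have $\nu(W)=\nu(W\one_{L\le N/R})-\E[W\one_{L>N/R}]$. Therefore
\[
\E[\one_\Omega|\nu(W)|]\le\sqrt{\cN_2/R}+R^{-2}.
\]
Since $\lambda\le\lambda_1$, we have $\cN_2\ge\frac14$. Thus $\E[\one_\Omega|\vari-\cV|]\le C\cV/\sqrt R$, and Markov's inequality proves the bound.

The last assertion follows from $\E[L\one_{L>N/R}]\le e^Rq=e^{-R}\le R^{-2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:win} and Corollary~\ref{c:tail}]
The theorem corresponds to $\tau=1$. Put $a=\log M$ and $n=N/(G^2M)$, and define $U$ by $\|\psi\|^2=G^2MU^\tau$.

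For $\tau=1$, \eqref{e:L} gives $\E e^U\le2$. In general, the function $x\mapsto\exp(\max\{x^{1/\tau},\tau\})$ is convex on $[0,\infty)$, so $\E e^U\le2+e^\tau$. Since $L\le\|\psi\|^2$, for $T=G^2M(2a)^\tau$ and large $M$,
\[
\E[L\one_{L>T}]\le Te^{-2a}\,\E e^U=O(a^\tau/M).
\]
In both statements $N/T\ge c'a$ for some constant $c'>0$. So Theorem~\ref{t:free} applies with $d=M$ and $R=c'a$.

Its hypothesis $\lambda\le\lambda_1$ was used only to bound $\nu(W)$. Here it is not needed, since $\E|\nu(W)|/\cN_2\le\max_k(\E\psi_k^4/N)^{1/2}\to0$. The failure probability is thus at most $Cq+o(1)$. As $\ell\mapsto\ell e^{-N/\ell}$ is increasing,
\[
q\le G^2M\,\E e^U\,\sup_{u>0}u^\tau e^{-u-n/u^\tau}.
\]

\emph{The window.} For $u\le4\sqrt n$ use $u+n/u\ge2\sqrt n$. For larger $u$, use that $ue^{-u}$ decreases. The supremum is then at most $4\sqrt ne^{-2\sqrt n}$. Since $2\sqrt n=a+\log a+w+o(1)$, we get $q\le4G^2e^{-w}+o(1)$.

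\emph{Other tails.} We have $N_\tau=G^2M\max_{u\ge0}u^\tau(a-u)$. Define $\alpha>0$ by $(1+\alpha)^{1+\tau}=1+\eps$. Inserting $u/(1+\alpha)$ in the maximum gives $u+n/u^\tau\ge(1+\alpha)a$ for all $u>0$. Also $u^\tau\le(u+n/u^\tau)^\tau$. So the supremum is $O(a^\tau M^{-1-\alpha})$, and $q\to0$.
\end{proof}

\subsection{Lower Bounds on the Sample Size}\label{a:low}

Coupon collecting is the classical obstruction to covariance estimation \cite{ver}. We plant a small coupon collector problem inside a larger system and spread it evenly over the coordinates.

\begin{lemma}[Rare Directions]\label{l:ex}
Let $r\le M/4$ be a power of two, let $l$ be the largest even integer at most $M/r$, and let $y\ge1$. Let $\Phi\ge0$ be continuous and increasing, with
\begin{equation}\label{e:phi}
\Phi(1)+\frac{\Phi(y)}{ly}<2 .
\end{equation}
Let $N\ge M$ and $\mu=r(1-\frac1{lry})^N$. For all $\lambda\ge0$, $\Gamma>0$ and $\pi<\mu/(1+\mu)$, there are a distribution, a rank-$M$ kernel and a target $\tilde f=\psi_{>M}$ such that $\E\Phi(\psi_k^2)\le2$ for all $k\in\{1,\dots,M\}\cup\{>M\}$ and
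\[
\PP(\bias>\Gamma\text{ and }\vari>\Gamma\sigma^2)>\pi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an isotropic vector.} Divide the first $lr$ coordinates into $r$ blocks of length $l$. Let $v_1,\dots,v_r$ be orthonormal vectors supported on these coordinates, constant on each block, with entries $\pm(lr)^{-1/2}$. The signs are given by a Hadamard matrix of order $r$. Then $\Pi=\sum_jv_jv_j^\top$ is the projection onto blockwise constant vectors.

Put $p=1/(ly)$ and define the first $lr$ coordinates of a random vector $Y$ as follows.
\begin{itemize}
\item For each $j\le r$, with probability $1/(lry)$ they equal those of $\sqrt{lry}\,v_j$.
\item With the remaining probability $1-p$, the blocks are independent uniform sign vectors with zero sum, multiplied by $\sqrt{(1-1/l)/(1-p)}\le1$.
\end{itemize}
The other $M-lr$ coordinates are independent uniform signs.

A uniform zero-sum sign vector has covariance $\frac l{l-1}(I-\frac1l\one\one^\top)$. On the first $lr$ coordinates, the two cases therefore contribute $\Pi$ and $I-\Pi$ to the second moment. So $\E YY^\top=I$. Moreover, $\E\Phi(Y_k^2)\le\Phi(1)+p\Phi(y)<2$.

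\emph{Step 2: a missed direction.} The events $\{v_j^\top Y\ne0\}$ are disjoint, each of probability $1/(lry)$. Let $Z$ count the indices $j$ for which this event occurs in none of $N$ independent samples. Then $\E Z=\mu$. Also $\E Z(Z-1)\le\mu^2$, since $1-2x\le(1-x)^2$. By Cauchy--Schwarz, $\PP(Z>0)\ge\mu/(1+\mu)$.

\emph{Step 3: a small perturbation.} Let $U\in\R^M$ and $U_0$ have independent entries uniform on $[-\sqrt3,\sqrt3]$, and let $Y_0$ be a uniform sign, all independent of each other and of $Y$. Put
\[
\psi=\sqrt{1-\eta^2}\,Y+\eta U,\qquad\psi_{>M}=\sqrt{1-\eta_0^2}\,Y_0+\eta_0U_0 .
\]
Let $\rho$ be the law of $(\psi,\psi_{>M})$ on $\R^{M+1}$. Its coordinate functions are orthonormal. By bounded convergence, they satisfy the constraint on $\Phi$ for small $\eta,\eta_0>0$. Fix such an $\eta_0$, so that $\psi_{>M}$ has a bounded density.

Since $\psi$ has a density and $N\ge M$, the matrix $\hat\Sigma$ is almost surely invertible. On $\{Z>0\}$, some $j$ has $v_j^\top\hat\Sigma v_j\le3M\eta^2$. On this event the ridgeless variance $\frac{\sigma^2}N\Tr\hat\Sigma^{-1}$ tends to infinity as $\eta\to0$.

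The ridgeless bias is $1+\|F\mathbf s\|^2$, where $F$ has columns $\hat\Sigma^{-1}\psi(x_i)/N$ and $\mathbf s=(\psi_{>M}(x_i))_i$ is independent of $F$ and $Z$. We have $\Tr FF^\top=\Tr\hat\Sigma^{-1}/N$, so the largest entry $|F_{ki}|$ tends to infinity on $\{Z>0\}$. Given $F$ and $Z$, the coordinate $(F\mathbf s)_k$ has a density bounded by a constant divided by $|F_{ki}|$. Hence the bias also tends to infinity in probability on $\{Z>0\}$.

A small $\eta$ now proves the lemma for $\lambda=0$. For $\lambda>0$, keep this $\eta$ and let $\lambda_1=\dots=\lambda_M$ tend to infinity. The bias and variance converge almost surely to their ridgeless values, so the conclusion holds for large enough eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low} and of the lower bound in Theorem~\ref{t:win}]
Put $a=\log M$, $n=N/(G^2M)$ and $c=1-\frac12e^{1/G^2}>0$. For $u\in[a/2,a]$, take $\Phi(x)=e^{x/G^2}$ and $y=G^2u$. Let $r$ be the largest power of two at most $cMue^{-u}$.

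The number $cMue^{-u}$ lies between $ca$ and $ca\sqrt M$ for large $M$. So $r$ exists and $lr=M(1-O(a/\sqrt M))$. Condition \eqref{e:phi} holds because $\Phi(1)=2-2c$ and
\[
\frac{e^u}{ly}\le\frac{2re^u}{MG^2u}\le\frac{2c}{G^2}<2c .
\]
Using $1-1/x\ge e^{-1/(x-1)}$, we obtain
\begin{equation}\label{e:mu}
\mu\ge\frac c2Mu\exp\Big(-u-\frac nu\big(1+O(a/\sqrt M)\big)\Big),
\end{equation}
uniformly in $u$ and $n$.

For Theorem~\ref{t:low}, let $H=\log(M/\delta)$ and take the maximizer $u=\min\{H/2,a\}$ of \eqref{e:thr}. Then $n/u\le(1-\eps)(H-u)$. For large $M$, \eqref{e:mu} gives $\mu\ge\frac c2u\delta>2\delta$. Since $\delta\le\frac12$, this implies $\mu/(1+\mu)>\delta$, and Lemma~\ref{l:ex} applies.

For Theorem~\ref{t:win}, take $u=a/2$. Then $u+n/u=a+\log a+w+o(1)$, so $\mu\ge\frac c4e^{-w}(1-o(1))$. In Lemma~\ref{l:ex} we have $\cB=1$, and a sample with $\bias>2$ is not $\eps$-accurate.
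\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{c:tail}]
Put $a=\log M$ and $u=\tau a/(1+\tau)$, so that $N_\tau=G^2Mu^\tau(a-u)$. Take $\Phi(x)=\exp((x/G^2)^{1/\tau})$ and $y=G^2u^\tau$. Let $r$ be the largest power of two at most $e^{a-u}$.

Then $lr\sim M$ and $\Phi(y)/(ly)\le2/y\to0$, so \eqref{e:phi} holds for large $M$. Also $N/(lry-1)\le(1-\eps/2)(a-u)$ for large $M$. Hence $\mu\ge\frac12e^{\eps(a-u)/2}\to\infty$, and Lemma~\ref{l:ex} with $\Gamma=2$ completes the proof.
\end{proof}

\end{document}
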